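# The Partial 2-Factor Polytope on a Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A 2-matching of the complete graph $K_n$ need not be contained in a 2-factor. For $n\ge5$ we give a complete and non-redundant linear description of the convex hull of those 2-matchings that are. It has $n^{(3/2+o(1))n}$ inequalities in seven classes, with coefficients in $\{0,1,2,3,4\}$. It follows that a point of the monotone 2-matching polytope of $K_n$ can be increased within that polytope so as to saturate all nodes if and only if each single node can be saturated. For $k$-factors of a complete graph (when they exist) it suffices to test sets of at most $k$ nodes, and this bound is best possible for every $k\ge3$.*

## 1. Introduction and Notation

Grötschel [6] determined the facets of the monotone 2-matching polytope of $K_n$, starting from the description of Edmonds [4], and compared them with those of the monotone travelling salesman polytope. The two polytopes are, however, monotone in different senses. The vertices of the second are the subsets of tours, whereas some vertices of the first are not subsets of 2-factors: a cycle through $n-1$ or $n-2$ nodes cannot be completed. We ask which inequalities are needed when the 2-matchings that cannot be completed are removed.

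Theorem 10 gives the answer. The obvious subtour elimination constraints are far from sufficient. Almost all facets belong to a new class, in which arbitrarily many 2-matching constraints are tied together at one node. Behind the list is a local criterion for membership, which we extend to arbitrary prescribed degrees in Theorem 12.

Cook and Pulleyblank [2] extended the theorem of [6] to simple $b$-matchings in arbitrary graphs, but without a requirement of extendability. The work closest to our question is that of Cunningham and Green-Krótki [3] on dominants and submissives of matching polyhedra. They showed in particular that the dominant of a perfect matching polytope may need arbitrarily large coefficients. Balas and Fischetti [1] studied when a facet of a monotonization is a facet of the original polytope. We know of no earlier determination of the facets of the polytope considered here. The uncrossing of cuts and the exchange along alternating trails used below are standard, see [9].

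Let $K_n=[V,E]$ and $m=|E|$. Except in Theorem 12 we assume $n\ge5$. For $W\subset V$, the sets of edges with two ends and with exactly one end in $W$ are $E(W)$ and $\omega(W)$. The incidence vector of $F\subset E$ is $x^F$. We put $x(F):=\sum_{e\in F}x_e$ and $d_p(x):=x(\omega(p))$, and we write $a(F)$ for the value of a linear form $a$ at $x^F$.

An edge set is a *2-matching* if all its degrees are at most 2, a *2-factor* if they all equal 2, and a *partial 2-factor* if it is contained in a 2-factor. Every union of node-disjoint chains is a partial 2-factor. We shall use the following fact.

**(R)** Prescribed degrees from $\{0,1,2\}$ with even sum are realized by a simple graph, unless the non-zero degrees consist of just one or two 2's.

Indeed, if the degree 1 occurs, take one chain through all nodes of degree 2 together with single edges. Otherwise take a cycle or the empty set.

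## 2. The partial 2-factor polytope

Let $Q^n\subset S^n\subset\tilde Q^n$ be the convex hulls of the incidence vectors of the 2-factors, the partial 2-factors and the 2-matchings of $K_n$. For $W\subset V$ and a set $Z\subset\omega(W)$ consisting of an odd number of pairwise disjoint edges, write $B=(W,Z)$ and

$$B(x):=x(E(W))+x(Z),\qquad r(B):=|W|+\tfrac12(|Z|-1).$$

We call $W$ the *handle* and the edges of $Z$ the *teeth*.

**Theorem 1** [6, Theorem 10]

*The following inequalities describe the full-dimensional polytope $\tilde Q^n$, and each defines a facet:*

$$(1)\quad x_e\ge0\ \ (e\in E),\qquad(2)\quad x_e\le1\ \ (e\in E),\qquad(3)\quad d_p(x)\le2\ \ (p\in V),$$

$$(4)\quad B(x)\le r(B)\qquad(B=(W,Z),\ \ |Z|\ge3\text{ or }|W|\ge4).\qquad\square$$

The *complement* of $B$ is $\bar B:=(V-W,Z)$. The identity

$$(\mathrm C)\qquad \bar B=B+\tfrac12\sum_{p\notin W}d_p-\tfrac12\sum_{p\in W}d_p$$

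shows that the constraints of $B$ and $\bar B$ are equivalent when all degrees equal 2.

We call $B$ a *proper blossom* if $|Z|\ge3$ or $4\le|W|\le n-4$. Then $\bar B$ is proper too, and $3\le|W|\le n-3$. We regard $x_e\le1$ as the constraint of a *trivial blossom*, which has the tooth $e$ and no handle. From now on a blossom is either proper or trivial, and **(4) refers to proper blossoms only**.

A constraint with one tooth and at most three nodes in its handle follows from (1)–(3), by [6, Lemmas 6 and 7]. Hence $Q^n$ is described by (1), (2), (4) and the equations $d_p(x)=2$.

For a 2-factor $M$ and a proper blossom $B$, the edges of $(M\cap\omega(W))\,\triangle\,Z$ are called *exceptional*. Summing the degrees in $W$ shows that their number is $2(r(B)-B(M))+1$. So $M$ satisfies (4) with equality if and only if there is exactly one exceptional edge.

We now define three further classes. For every node $v$ consider

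$$(5)\quad x(E(V-v))\le n-2 .$$

For every blossom $B$ and every tooth $uv$ of $B$ consider

$$(6)\quad x(E(V-\{u,v\}))+B(x)-x_{uv}\le n-4+r(B).$$

For trivial $B$ this reads $x(E(V-\{u,v\}))\le n-3$.

A *fan* with centre $v$ consists of a set $U\subset V-v$ and, for each $u\in U$, a blossom $B_u$ with tooth $uv$. If $B_u=(W_u,Z_u)$ is proper we require $v\notin W_u$. The inequality of the fan is

$$(7)\quad \sum_{u\in U}B_u(x)+\sum_{p\notin U+v}d_p(x)-d_v(x)\ \le\ \sum_{u\in U}r(B_u)+2(n-|U|-2).$$

**Proposition 2**

*The inequalities (5), (6), (7) are valid for $S^n$.*

*Proof.* The left-hand sides of (5) and (6) equal

$$(8)\qquad \tfrac12\sum_{p\ne v}d_p-\tfrac12d_v\qquad\text{and}\qquad B+\tfrac12\sum_{p\ne u,v}d_p-\tfrac12d_u-\tfrac12d_v .$$

So each of the three inequalities is a sum of blossom constraints and multiples of degree equations, and holds on $Q^n$. All coefficients are non-negative, so it holds on $S^n$. □

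A fan is a *bouquet* if

(i) $|U|\ge3$, all $B_u$ are proper, and their handles are pairwise disjoint;

(ii) $K_n-v$ has a 2-factor $H$ with $H\cap\omega(W_u)=Z_u-uv$ for all $u\in U$.

Let $O$ be the set of nodes other than $v$ that lie in no handle. Given (i), fact (R) shows that (ii) amounts to three conditions:

- An edge joining two handles is a tooth of both or of neither.
- No node of $O$ meets more than two teeth.
- If no node of $O$ meets exactly one tooth, then the number of nodes of $O$ meeting no tooth is not 1 or 2.

The inequality of a bouquet has coefficient 0 on $\omega(v)$. The coefficient of any other edge is the number of its ends outside $U$, plus the number of the forms $B_u$ in which it occurs. It is therefore at most 4.

The smallest bouquet has $n=10$, handles $\{u_i,p_i,q_i\}$ and teeth $u_iv$, $q_ip_{i+1}$ ($i$ modulo 3). All five coefficients $0,\dots,4$ occur, and the right-hand side is 22.

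## 3. Trivial facets and redundant inequalities

**Proposition 3**

*We have $\dim S^n=m$. The inequalities (1), (2), (3), (5), and (6) for trivial blossoms define facets of $S^n$.*

*Proof.* Every set of at most two edges is a partial 2-factor. This gives the dimension and settles (1) and (2).

For (3) choose $e_1,e_2,e_3\in\omega(p)$. Take the three pairs of these edges, and the pairs $\{e_1,e\}$ for all other $e\in\omega(p)$. For each $e\notin\omega(p)$ take $e$ together with a pair $\{e_i,e_j\}$ that does not form a triangle with it. These $m$ partial 2-factors satisfy (3) with equality and have linearly independent incidence vectors.

The remaining inequalities have the form $x(E(X))\le|X|-1$ with $|X|\ge3$. Let $bx=b_0$ hold on this face. Deleting one or the other of two adjacent edges from a cycle with node set $X$ shows that $b$ is constant on $E(X)$. An edge $e\notin E(X)$ can be added to a suitable chain with node set $X$ so that a union of disjoint chains results. Hence $b_e=0$. □

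The next three lemmas show that no inequality outside our list is needed. A family $\mathcal F$ of 2-factors is *full* if every edge of $K_n$ lies in one of its members. A blossom is *tight* if $B(M)=r(B)$ for all $M\in\mathcal F$. The complement of a tight proper blossom is tight.

**Lemma 4**

*Let $\mathcal F$ be full, and let $Z^*$ be the set of all teeth of tight blossoms, trivial ones included.*

*a) Every tight proper blossom $(W,Z)$ satisfies $Z^*\cap\omega(W)=Z$.*

*b) $Z^*$ contains no triangle.*

*c) If $W,W'$ are handles of tight blossoms, then one of the sets $X_1:=W\cap W'$, $X_2:=W-W'$, $X_3:=W'-W$, $X_4:=V-(W\cup W')$ is empty.*

*Proof.* a) Suppose that $e\in\omega(W)-Z$ is a tooth of a tight blossom $B'$. Choose another edge $e''\in\omega(W)-Z$ and $M''\in\mathcal F$ containing it. Then $e''$ is the exceptional edge, so $Z\subset M''$ and $e\notin M''$. In particular $B'$ is not trivial, say $B'=(W',Z')$. After complementing, $e$ joins $X_1$ to $X_4$.

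The set $\omega(W)\cap\omega(W')$ contains two adjacent edges. This is clear if $X_1$ or $X_4$ has two nodes. Otherwise $X_2$ and $X_3$ have at least two nodes each, and we use the edges between them. So this set contains an edge $e'\notin Z'$.

A member of $\mathcal F$ containing $e'$ contains all of $Z'$, and hence $e$. If $e'\in Z$, this is contradicted by $M''$. If $e'\notin Z$, a member containing $e'$ has the two exceptional edges $e,e'$ for $(W,Z)$, which is again a contradiction.

b) A cut containing one edge of a triangle contains two. By a), no edge of a triangle in $Z^*$ can therefore be a tooth of a tight proper blossom. So the triangle lies in every member of $\mathcal F$, and the edges leaving it lie in none.

c) Suppose that all four sets are non-empty. Call $X$ odd or even according to the parity of $|Z^*\cap\omega(X)|$. By a), $W$ and $W'$ are odd. Complementing $W'$ if necessary, we may assume that $X_1$ is odd. Then $X_2$ is even and $X_4$ is odd.

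For $M\in\mathcal F$ put $N:=M\triangle Z^*$, and let $\nu$ be the number of edges of $N$ between $X_2$ and $X_3$. Since $M$ meets every cut in an even number of edges,

$$2=|N\cap\omega(W)|+|N\cap\omega(W')|=|N\cap\omega(X_1)|+|N\cap\omega(X_4)|+2\nu\ge2+2\nu .$$

So $\nu=0$ for all $M$. As $\mathcal F$ is full, all edges between $X_2$ and $X_3$ lie in $Z^*$, and hence in $Z\cap Z'$. Thus $X_2=\{p\}$ and $X_3=\{q\}$. Every edge at $p$ lies in $\omega(W)$ or in $\omega(W')$, so by a) the edge $pq$ is the only edge of $Z^*$ at $p$. Then $X_2$ is odd, a contradiction. □

**Lemma 5**

*Let $cx\le c_0$ define a facet of $S^n$ other than (1). Then the family $\mathcal F$ of 2-factors with $c(M)=c_0$ is full. The inequality is a positive multiple of one of (2), (3), (4), (6), or of the inequality of a fan all of whose blossoms are tight.*

*Proof.* 1) Every edge lies in a partial 2-factor of weight $c_0$, since otherwise the facet would be of type (1). Deleting the edge shows that $c\ge0$. Completing the partial 2-factor then shows that $\mathcal F$ is full.

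Linear programming duality over $Q^n$, with complementary slackness, gives a representation

$$(9)\qquad c=\sum_{p\in V}y_pd_p+\sum_{B\text{ tight}}z_BB,\qquad z\ge0 .$$

It suffices to write $c$ as a non-negative combination of left-hand sides of the listed inequalities, using tight blossoms only. These inequalities hold with equality on $\mathcal F$, so the right-hand sides combine to $c_0$. A facet inequality of a full-dimensional polytope is then a positive multiple of one of them.

Choose (9) so that $\min_py_p$ is maximal and, subject to this, $\sum_py_p$ is maximal. Both linear programs are bounded because $y_p+y_q\le c_{pq}$. Call the handle of a proper blossom $B$ *active* if $z_B>0$. By (C), replacing $\varepsilon B$ by $\varepsilon\bar B$ raises $y$ by $\varepsilon/2$ on the handle and lowers it by $\varepsilon/2$ elsewhere.

If two active handles intersect and cover $V$, doing this for both raises $y$ on their intersection and leaves it unchanged elsewhere. Our choice excludes this. By Lemma 4c), any two active handles are therefore disjoint or nested.

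Let $\tau(e)$ be the sum of the $z_B$ over the blossoms with tooth $e$. It vanishes outside $Z^*$, and

$$(10)\qquad 0\le c_{pq}=y_p+y_q+\tau(pq)\quad\text{if no active handle contains both $p$ and $q$.}$$

If $y\ge0$ we are done. Otherwise let $y_v=-t<0$ be the minimum.

2) Suppose that $v$ lies in an active handle, and let $W$ be the largest such handle. Then (10) applies to all edges of $\omega(W)$. Some node $u\notin W$ has $y_u=-t$, for otherwise complementing $W$ would raise the minimum. So $\tau(uv)\ge2t$, and $uv\in Z^*$.

For $p\ne u,v$, one of $pu,pv$ lies in $\omega(W)$. This edge is not in $Z^*$, by Lemma 4a), and hence $y_p\ge t$.

Choose $0\le z'_B\le z_B$ with sum $2t$ on the blossoms with tooth $uv$. Subtract from (9) the corresponding combination of the left-hand sides of (6), written as in (8). The remainder is a non-negative combination of the $d_p$ and the $B$, as required.

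3) Suppose that $v$ lies in no active handle. By (10),

$$(11)\qquad y_p+\tau(pv)\ge t\qquad\text{for all }p\ne v .$$

Assume first that $y_u=-s<0$ for some $u\neq v$. Then $s\le t$ and $\tau(uv)\ge s+t\ge2s$. We claim that $y_p\ge s$ for all $p\ne u,v$. If $pv\notin Z^*$, this follows from (11). If $pv\in Z^*$, then $pu\notin Z^*$ by Lemma 4b). Moreover, no active handle contains $p$ and $u$, since its cut would contain both $pv$ and $uv$. So (10) gives $y_p\ge s$.

As in 2), subtract forms (6) for the tooth $uv$, now with total weight $2s$. This makes $y_u=0$ and $y_v=-(t-s)$, and lowers the other $y_p$ by $s$. It lowers $\tau(uv)$ by $2s$ and leaves the other $\tau(pv)$ unchanged. So (11) holds for the remainder with $t-s$ in place of $t$.

It thus remains to decompose a form (9) with $y_v=-t<0$ and $y_p\ge0$ for $p\ne v$, which satisfies (11) and has $v$ in no active handle. By (11) we can choose for each $p\ne v$, at random, either $d_p$ with probability at most $y_p/t$, or a blossom $B$ with tooth $pv$ with probability at most $z_B/t$. The chosen blossoms form a fan with centre $v$. No blossom has two teeth at $v$. Hence subtracting $t$ times the expected left-hand side of (7) leaves a non-negative combination of the $d_p$ and the $B$. □

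**Lemma 6**

*If the inequality in Lemma 5 is a multiple of that of a fan of tight blossoms, then it is a multiple of (5) or (6), or the fan is a bouquet.*

*Proof.* By (8), a fan inequality with $|U|\le2$ is the sum of $|U|$ inequalities (6) and $2-|U|$ copies of (5). So let $|U|\ge3$.

Take distinct $u,u'\in U$ and $M\in\mathcal F$ containing $uu'$. If $B_u$ is trivial, then $uv\in M$. If it is proper, then $u'\notin W_u$ by Lemma 4a). So $uu'$ is its exceptional edge, and again $uv\in M$. Likewise $u'v\in M$.

For any third $w\in U$ we get $wv\notin M$. Thus $B_w$ is proper, and $wv$ is its exceptional edge. As $u,u'$ were arbitrary, all blossoms of the fan are proper. Each handle contains just one node of $U$ and avoids $v$, so the handles are disjoint by Lemma 4c).

Delete the triangle $\langle u,u',v\rangle$ from $M$. The rest meets $\omega(W_w)$ in $Z_w-wv$ for every $w\in U$. It has an edge inside $W_u-u$, because each node there meets at most one edge of $Z_u$. Subdivide this edge by $u$, and do the same for $u'$. The result is the 2-factor $H$ required in (ii). □

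## 4. The non-trivial facets of $S^n$

Let $(W,Z)$ be a proper blossom and $p\in W$. A set $F\subset E(W)$ is *$p$-short* if $F\cup Z$ has degree 1 at $p$ and degree 2 at all other nodes of $W$. If $p$ meets a tooth $e$, then $F$ is *$p$-long* if $F\cup(Z-e)$ has degree 2 at all nodes of $W$. Long sets have one edge more than short sets.

**Lemma 7**

*a) There are $p$-short sets for every $p\in W$, and $p$-long sets for every $p\in W$ that meets a tooth. Every edge of $E(W)$ lies in a short or a long set.*

*b) Let a form $b$ give the same weight to all short sets and, for each $p$, the same weight to all $p$-long sets. Then $b$ is constant on $E(W)$.*

*Proof.* The prescribed degrees include at least two 1's or at least three 2's, so existence follows from (R).

By summing degrees, a 2-matching satisfies (4) with equality exactly if its part in $E(W)\cup Z$ is either $Z$ with a short set, or $Z-e$ with a long set for the end of $e$. By Theorem 1 these 2-matchings span a facet of $\tilde Q^n$ different from (1). This completes a).

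In b), let $b'$ agree with $b$ on $E(W)$ and vanish outside $E(W)\cup Z$. For a tooth $e$, let $b'_e$ be the weight of its long sets minus that of the short sets. Then $b'$ is constant on the facet, and so it is a multiple of $B$. □

We shall use the following observation. Let $ax\le a_0$ be valid for $S^n$, let the 2-factors satisfying it with equality form a full family, and let $bx=b_0$ hold on its face. Deleting $e$ from one of these 2-factors shows that

$$(12)\qquad a_e=0\ \Longrightarrow\ b_e=0 .$$

**Theorem 8**

*For a proper blossom $B=(W,Z)$, the inequalities (4) and (6) define facets of $S^n$.*

*Proof.* 1) The two inequalities hold with equality for the same family $\mathcal F$ of 2-factors. Its members are of two kinds:

- $Z+pq$ with $pq\in\omega(W)-Z$, together with a $p$-short set of $B$ and a $q$-short set of $\bar B$;
- $Z-pq$ with $pq\in Z$, together with a $p$-long set of $B$ and a $q$-long set of $\bar B$.

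By Lemma 7a), $\mathcal F$ is full. We show that every form $b$ constant on $\mathcal F$ can be written as $\sum y_pd_p+zB$. This is in essence the known facet property of (4) for $Q^n$, cf. [5], [8].

All $p$-short sets have a common weight $\varphi(p)$, and all $p$-long sets have a common weight. After adding $\sum_p\varphi(p)d_p$ to $b$, all short sets on the same side of the cut have equal weight. So $b$ is constant on $\omega(W)-Z$. By Lemma 7b) it is constant on $E(W)$ and on $E(V-W)$.

Subtracting a combination of $B$, $\sum_{p\in W}d_p$ and $\sum_{p\notin W}d_p$, we make $b$ vanish outside $Z$. Then $b(Z)=b(Z-e)$ for each tooth $e$, and so $b=0$.

2) Let $b=\sum y_pd_p+zB$ be constant on the face of $S^n$ defined by (4). By (12) it vanishes on $E(V-W)$, which contains a triangle, and on $\omega(W)-Z$. Hence $y=0$.

For (6) let $u\in W$ and $v\notin W$. Now $b$ vanishes on $\omega(v)$ and on the edges from $u$ to $V-W$. This gives $y_p=-y_v$ for $p\ne u,v$, then $y_u=y_v$, and finally $z=-2y_v$. In both cases $b$ is unique up to a factor. □

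Thus (4) and (6) are different non-negative forms of one facet of $Q^n$, in the spirit of [1]. On $Q^n$ a bouquet inequality is merely a sum of blossom constraints. On $S^n$ it is essential.

**Theorem 9**

*The inequality of every bouquet defines a facet of $S^n$.*

*Proof.* 1) Write the inequality as $ax\le a_0$. Take $H$ as in (ii), and let $D$ consist of the edges of $H$ not inside a handle. Since $B_u(H)=r(B_u)$ and $d_v(H)=0$, we have $a(H)=a_0+2$.

Put $p^*:=u$ for $p\in W_u$, and $p^*:=p$ for $p\in O$. The two neighbours $q,q'$ in $D$ of a node of $O$ satisfy $q^*\ne q'^*$, because the teeth of one blossom are disjoint.

A *frame* is a set of edges, none inside a handle, that has degree 2 on $O+v$ and exactly one exceptional edge for each $B_u$. Let $p$ be the end of that edge in $W_u$. Insert in $W_u$ any $p$-long set if the edge is a tooth, and any $p$-short set otherwise. Doing so in every handle gives a 2-factor of weight $a_0$.

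The following sets are frames.

(F1) $D+pv+p^*v$, where $p\notin U$ lies in a handle.

(F2) $(D\triangle\{pq\})+p^*v+q^*v$, where $pq\in D$ or $p,q$ lie in different handles.

(F3) $D-oq+op+p^*v+q^*v$, where $o\in O$, $p$ lies in a handle and $op\notin D$. Here $oq\in D$ is chosen with $q^*\ne p^*$.

(F4) $D-oq-o'q'+oo'+q^*v+q'^*v$, where $oo'\in E(O)-D$. Here $oq,o'q'\in D$ are chosen with $q^*\ne q'^*$.

Every edge not inside a handle occurs in one of these frames. Every short or long set of $B_u$ is used with one of them:

- the $p$-short sets for $p\ne u$ with (F1);
- the $u$-long sets with (F1) for another handle;
- the $u$-short sets with (F2) for an edge of $E(U)$;
- the remaining long sets with (F2) for a tooth.

By Lemma 7a), the 2-factors of weight $a_0$ form a full family.

2) Let $bx=b_0$ hold on the face. Subtracting a multiple of $ax=a_0$, we may assume $b(H)=b_0$. We show that $b=0$.

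By (12), $b$ vanishes on $\omega(v)\cup E(U)$. By 1), the $p$-short sets have a common weight $\varphi(p)$ and the $p$-long sets have a common weight $\psi(p)$. Since $H\cap E(W_u)$ is $u$-long,

$$b_0=b(D)+\sum_{u\in U}\psi(u).$$

Now (F1) gives $\varphi(p)=\psi(u)$ for $p\in W_u-u$. For distinct $u,u'\in U$, (F2) gives

$$(\varphi(u)-\psi(u))+(\varphi(u')-\psi(u'))=0 .$$

As $|U|\ge3$, it follows that $\varphi(u)=\psi(u)$ for all $u\in U$. By Lemma 7b), $b$ is constant on $E(W_u)$. The constant is $\psi(u)-\varphi(u)=0$.

Consequently every frame has weight $b(D)$. By (F2), $b$ vanishes on $D$ and on all edges between handles. By (F3) and (F4), it vanishes on the remaining edges. □

**Theorem 10**

*For $n\ge5$ the following system describes the convex hull $S^n$ of the partial 2-factors of $K_n$, and none of its inequalities can be omitted:*

*(1) $x_e\ge0$ for all $e\in E$;*

*(2) $x_e\le1$ for all $e\in E$;*

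*(3) $x(\omega(v))\le2$ for all $v\in V$;*

*(4) $B(x)\le r(B)$ for all proper blossoms $B$;*

*(5) $x(E(V-v))\le n-2$ for all $v\in V$;*

*(6) $x(E(V-\{u,v\}))+B(x)-x_{uv}\le n-4+r(B)$ for all proper or trivial blossoms $B$ and all teeth $uv$ of $B$;*

*(7) the inequalities of all bouquets.*

*Proof.* Proposition 2 and Lemmas 5 and 6 show that the system describes $S^n$. By Proposition 3 and Theorems 8 and 9, each inequality defines a facet. Each has a coefficient 1, so it remains to see that none is listed twice.

The inequalities (2)–(5), and (6) for trivial blossoms, have 0-1 coefficients and distinct supports. For proper blossoms the largest coefficient of (6) is 2, and for bouquets it is at least 3. In both of these classes $v$ is the only node at which all coefficients vanish, where in (6) we take $v\notin W$.

In (6), the other zero coefficients form a star that determines $u$ and $W$. The teeth other than $uv$ are the edges of $\omega(W)$ with coefficient 2.

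In (7), the other zero coefficients determine $U$, and the edges at $u$ with coefficient 2 determine $W_u$. The teeth not at $v$ are the edges of the cuts $\omega(W_u)$ with coefficient at least 3. □

## 5. Saturation of nodes

Let $f$ assign a non-negative integer to each node. Define *$f$-matchings* and *$f$-factors* as edge sets with degrees at most $f$ and equal to $f$, respectively. Let $P_f$ be the convex hull of the $f$-matchings of $K_n$, and let $S_f$ be that of the subsets of $f$-factors.

A point $x\in P_f$ *can be saturated on* $T\subset V$ if some $x'\in P_f$ satisfies $x'\ge x$ and $d_p(x')=f(p)$ for all $p\in T$. Thus $x\in S_f$ if and only if $x$ can be saturated on $V$.

**Corollary 11**

*For $n\ge5$, a point of $\tilde Q^n$ lies in $S^n$ if and only if it can be saturated on each single node.*

*Proof.* Necessity is clear. By (C) and (8), the left-hand side of (6) equals $\bar B+\sum_{p\in W-u}d_p-d_v$, where $u\in W$ and we take $W=\{u\}$ for a trivial blossom.

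So each of (5), (6), (7) is a non-negative combination of inequalities valid for $\tilde Q^n$, minus a multiple of one equation $d_v(x)=2$. It holds for every $x'\in\tilde Q^n$ that saturates $v$. Its coefficients are non-negative, so it holds for every $x\le x'$ as well. □

**Theorem 12**

*Let $k\ge1$ and $f\le k$, and suppose that $K_n$ has an $f$-factor.*

*a) For every $c\ge0$ there is a set $T$ of at most $k$ nodes such that no $f$-matching saturating $T$ is heavier than a heaviest $f$-factor.*

*b) A point of $P_f$ lies in $S_f$ if and only if it can be saturated on every set of at most $k$ nodes.*

*c) For $f\equiv k\ge3$ and $n=(k+1)^2+2k$, the bound $k$ in b) cannot be replaced by $k-1$.*

*Proof.* 1) Consider a red and a blue $f$-matching. At each node attach a red *stub* for each unit by which the red degree falls short of $f$, and blue stubs likewise. Disregard the common edges. At each node, pair the red edges and stubs with the blue ones.

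This splits the symmetric difference into alternating closed trails and alternating trails that join two stubs, possibly without any edge. Interchanging the colours on a trail, stubs included, gives two $f$-matchings of the same total weight. Their deficiencies are again given by the stubs.

A *$pq$-set* is an $f$-matching with exactly two stubs, at $p$ and $q$, where $p=q$ is allowed. Let $h(p,q)$ be the maximum weight of a $pq$-set minus that of an $f$-factor. It is $-\infty$ if there is no $pq$-set.

Suppose that an $f$-matching $M$ is heavier than an optimal $f$-factor. Then interchanging some trail increases the weight of the factor, and this trail cannot be closed. So $h(p,q)>0$ for some nodes $p,q$ not saturated by $M$. It therefore suffices to find $T$ with $h(p,q)\le0$ for all $p,q\notin T$. We may assume that $h$ has a finite value.

2) Put $\lambda_p:=\max\{0,h(p,p)/2\}$ and $c':=c+\sum_p\lambda_pd_p$. The function belonging to $c'$ is $h'(p,q)=h(p,q)-\lambda_p-\lambda_q$. So $h'(p,p)\le0$, with equality if $\lambda_p>0$.

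Choose $v,w$ maximizing $h'$, and a $c'$-heaviest $vw$-set $M$. Let $T$ consist of $v$ and its neighbours in $M$. Then $|T|\le f(v)\le k$. We claim that for $p\notin T$ and $q\in V$

$$(13)\qquad h'(p,q)\le-c'_{vp},\qquad\text{or}\qquad q\ne p\ \text{ and }\ h'(p,q)\le h'(v,q).$$

This is clear if there is no $pq$-set. Otherwise colour $M$ red and a $c'$-heaviest $pq$-set blue. The edge $vp$ is not red. Select a red stub at $v$, and pair it with $vp$ if that edge is blue. Interchange the colours on the trail starting at this stub. Afterwards the stub is blue and $vp$ is not blue.

If a blue stub remains at $p$, add $vp$ to the blue set. The two sets are then an $f$-factor and a $wq$-set, whence

$$h'(v,w)+h'(p,q)+c'_{vp}\le h'(w,q).$$

Otherwise $q\ne p$, and the two sets are a $wp$-set and a $vq$-set, whence

$$h'(v,w)+h'(p,q)\le h'(w,p)+h'(v,q).$$

In both cases the maximality of $h'(v,w)$ gives (13).

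For $p\notin T$, (13) yields $h'(p,p)\le-c'_{vp}\le-\lambda_p$, and so $\lambda_p=0$. For $p,q\notin T$, two applications of (13) now give

$$h(p,q)=h'(p,q)\le\max\{0,h'(q,v)\}\le\max\{0,h'(v,v)\}=0 .$$

This proves a).

3) Necessity in b) is clear. If $x\in P_f-S_f$, then by monotonicity some $c\ge0$ makes $x$ heavier than every $f$-factor. Take $T$ from a). A point $x'\in P_f$ that saturates $T$ is a convex combination of $f$-matchings saturating $T$. So $cx'<cx$, and $x'\ge x$ is impossible. This proves b).

4) For c), divide $V$ into $\{v_1,\dots,v_k\}$, $\{o_1,\dots,o_k\}$ and sets $C_0,\dots,C_k$ of $k+1$ nodes each. The complete graphs on these sets, together with the edges $v_io_i$, form a $k$-factor. Choose an edge $s_it_i$ in each $C_i$, and an edge $pq$ in $C_0$ disjoint from $s_0t_0$.

For $1\le i<j\le k$ we obtain a $k$-factor $F_{ij}$ by replacing

$$v_iv_j,\ v_io_i,\ v_jo_j,\ s_0t_0,\ s_it_i,\ s_jt_j\qquad\text{by}\qquad o_is_0,\ o_jt_0,\ v_is_i,\ v_it_i,\ v_js_j,\ v_jt_j .$$

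Let $x^0$ be the average of their incidence vectors. Write $[e]$ for the unit vector of $e$, and put

$$\ell_i:=[s_it_i]-[v_is_i]-[v_it_i],\qquad \Delta_{ij}:=\ell_i+\ell_j-[pq]+[v_iv_j]+[v_ip]+[v_jq].$$

Adding $\ell_i$, $\ell_j$ or $\Delta_{ij}$ to $F_{ij}$ gives a $k$-matching. For small $\varepsilon>0$ and each $l\in\{1,\dots,k\}$ we therefore have

$$0\le x:=x^0+\varepsilon\Big(\sum_{i=1}^k\ell_i-\frac{k-1}2[pq]\Big)\ \le\ x^0+\varepsilon\ell_l+\frac{\varepsilon}{k-2}\sum_{i<j;\ i,j\ne l}\Delta_{ij}\ \in P_f .$$

The point on the right saturates $V-v_l$. So $x\in P_f$, and $x$ can be saturated on any $k-1$ nodes.

Put $W_l:=C_l+v_l$ and $Z_l:=\{v_lv_i\mid i\ne l\}$. Adding the degree bounds on $W_l$ and the upper bounds on $Z_l$, halving and rounding down gives the valid inequality

$$x(E(W_l))+x(Z_l)\le\tfrac12(k^2+3k-2).$$

Every $F_{ij}$ satisfies it with equality, so its slack at $x$ is $\varepsilon$.

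The deficiency of $x$ is $2\varepsilon$ at each $v_l$, $(k-1)\varepsilon/2$ at $p$ and at $q$, and zero elsewhere. To saturate $V$, one would have to add at least $\varepsilon$ between each $v_l$ and $\{p,q\}$. This needs $k\varepsilon$, but only $(k-1)\varepsilon$ is available. Hence $x\notin S_f$. □

We leave open the determination of the facets of $S_f$ for $f\equiv k\ge3$.

## 6. Comparison with the travelling salesman polytope

The monotone travelling salesman polytope $\tilde Q^n_T$ is the convex hull of the subsets of hamiltonian cycles. It is full-dimensional and contained in $S^n$. According to the closing remark of [6], it inherits almost all facets of $\tilde Q^n$. For $S^n$ the opposite holds.

**Proposition 13**

*Let $n\ge6$. An inequality of Theorem 10 defines a facet of $\tilde Q^n_T$ if and only if it comes neither from a bouquet nor from a proper blossom with one tooth. The polytope $S^n$ has $n^{(3/2+o(1))n}$ facets, of which at most $n^{(1/2+o(1))n}$ are inherited by $\tilde Q^n_T$.*

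*Proof.* 1) The proof of Proposition 3 used only subsets of hamiltonian cycles, so it applies to $\tilde Q^n_T$.

By [7], the degree equations define the affine hull of the hamiltonian cycles, and (4) with $|Z|\ge3$ defines a facet of their convex hull. So a form constant on the hamiltonian cycles in this facet is a combination of $B$ and the $d_p$. These cycles form a full family. Otherwise some $x_e$ would be such a combination, and would vanish on the whole family $\mathcal F$ of Theorem 8. Part 2) of that proof now applies to (4) and (6).

For a proper blossom with one tooth, each of (4) and (6) is the sum of $x(E(W))\le|W|-1$ and an inequality of Proposition 3. For a bouquet, a 2-factor that satisfies (7) with equality and contains $uu'\in E(U)$ contains the triangle $\langle u,u',v\rangle$. So the face of $\tilde Q^n_T$ lies in the hyperplane $x_{uu'}=0$ and is not a facet.

2) There are at most $(n^2/2)^j/j!\le e^{n/2}n^j$ sets of $j$ edges. So the classes (1)–(6) have at most $2^{O(n)}n^{n/2}$ members.

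Suppose that a bouquet has $i$ nodes in handles and $j$ teeth not at $v$. Then $2j\le i+2(n-i)$, so $i+j\le3n/2$. There are at most $2^{O(n)}n^i$ choices for $v$, $U$ and the handles. Hence there are at most $2^{O(n)}n^{3n/2}$ bouquets.

Conversely, fix an odd $g\ge3$. Take $2l$ handles of $g$ nodes each, with $3\le|O|\le2g+2$. There are $n^{(1-1/g-o(1))n}$ ways to choose them. As teeth not at $v$, take any perfect matching between the nodes outside $U$ of $l$ handles and those of the other $l$ handles. Each of these $(l(g-1))!=n^{((1-1/g)/2-o(1))n}$ choices gives a bouquet. Since $g$ is arbitrary, the lower bound follows. □
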